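# A square-root law for graph sparsification in semi-supervised learning

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Graph-based *semi-supervised learning* (SSL) makes up for a shortage of labels with a similarity graph on all $n$ examples. Its basic estimator is the *harmonic function solution* (HFS, Zhu et al., 2003), which predicts at each node the expected value of the first label met by a random walk. Since the graph may have $n^2$ edges, Calandriello, Lazaric and Valko (2026) replace it by a spectral sparsifier built in one pass over the edges (Kelner and Levin, 2013). They bound the resulting error in terms of the number $l$ of labels and the extreme eigenvalues of the Laplacian. Behind this proposal lies a basic question: *how much of a graph must be kept in order to propagate $l$ labels that are not yet known?*

Spectral approximation does not answer it. Spectral sparsifiers have $\widetilde O(n/\varepsilon^2)$ edges, both for undirected graphs (Spielman and Srivastava, 2011) and for Eulerian directed graphs (Cohen et al., 2017). A single quadratic form, or all effective resistances, can be preserved with $\widetilde O(n/\varepsilon)$ edges (Chu et al., 2018; Jambulapati et al., 2025; Lau et al., 2025). These guarantees are all relative to an energy, and they allow a prediction to change completely. For example, join two oppositely labeled nodes by an edge of weight $W$, and join a third node to both by unit edges. Doubling one unit edge and deleting the other has spectral error $O(W^{-1/2})$, but it moves the prediction by $1/2$.

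In this paper we answer the question up to logarithmic factors. To recover *every* prediction within $\pm\varepsilon$, the necessary and sufficient size, below the trivial bound $n^2$, is

$$
\widetilde\Theta\Big(n\,\min\Big\{\frac{\sqrt l}{\varepsilon},\frac1{\varepsilon^2}\Big\}\Big)\ \text{ for each labeled set},
\qquad
\widetilde\Theta\Big(\frac{n\,l}{\varepsilon}\Big)\ \text{ for all labeled sets at once}.
$$

The upper bounds are attained by reweighted subgraphs, and they hold for directed graphs too. The conditioning of the graph enters only through the logarithm of its hitting time. The lower bounds hold for arbitrary data structures. With few labels, which is the regime that SSL is meant for, the $1/\varepsilon^2$ of spectral sparsification can therefore be reduced to $1/\varepsilon$. We also show that no one-pass algorithm achieves this reduction, even with two labels.

The main ingredient is a structural fact. Every irreducible Markov chain has a dictionary of at most $2n$ functions, similar to Haar wavelets, in which *every* harmonic function with $l$ labels has coefficients of total magnitude $O(l\log^2 n)$.

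## 2 SSL with Balanced Sparsification

**Notation.** Let $\mathcal G$ be a strongly connected directed graph on a set $\mathcal V$ of $n\ge2$ nodes, with weights $w_e>0$ and no loops. An undirected graph is one with symmetric weights. The Laplacian is
$$(Lz)(a)=\sum_{e=(a,b)}w_e\,(z(a)-z(b)),$$
and $z$ is *harmonic* at $a$ if $(Lz)(a)=0$. The random walk $Z_t$ follows outgoing edges with probability proportional to their weights. It has transition matrix $P$ and stationary distribution $\pi$, and $T_A\ge0$ is its hitting time of a set $A$. We put
$$t_{\rm hit}=\max_{a,b}\mathbb E_aT_b,\qquad \Lambda=\log_2(2n\,t_{\rm hit}),\qquad h=\lceil\log_2n\rceil+1 .$$
For undirected graphs with polynomially bounded weight ratios, $\Lambda=O(\log n)$. A tilde on $O$ or $\Theta$ hides powers of $\Lambda$. We write $\chi_a$ for an indicator vector and $\operatorname{osc}z=\max z-\min z$. Products of vectors are entrywise. Running times count arithmetic operations.

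**HFS.** A *task* consists of a set $\mathcal S$ of $l\ge1$ nodes, labels $y\in[0,1]^{\mathcal S}$, and a diagonal matrix $D$ that is positive on $\mathcal S$ and zero elsewhere. Its solution is
$$\widehat f=(L+D)^{-1}Dy. \tag{1}$$
The choice $D=I_{\mathcal S}/(\gamma l)$ gives the regularized HFS used by Calandriello et al. We also allow the limit $D=tI_{\mathcal S}$, $t\to\infty$, which gives the original solution with *hard labels*, $\widehat f(v)=\mathbb E_v\,y(Z_{T_{\mathcal S}})$. In all cases $\widehat f$ takes values in $[0,1]$ and is harmonic outside $\mathcal S$. We denote by $\widetilde f$ the solution of the same task on a sparsifier $\mathcal H$.

**Landmarks.** For sets $X,Y\subseteq\mathcal V$, define the *load* of a node $s$ as
$$\operatorname{load}_{X,Y}(s)=\sum_{a\in X}\mathbb P_a(T_s<T_Y).$$
Alg. 1 builds sets $X_0=\mathcal V,X_1,\dots,X_r=\{o\}$ such that the walks from one set to the next put little load on every node. The sets need not be nested. The sampling rule adapts the center selection of Thorup and Zwick (2001) from shortest paths to random walks. If trajectories are viewed as voters who rank nodes by first visit, $X_{i+1}$ is an approximately stable committee in the sense of Jiang et al. (2020).

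> **Algorithm 1: Landmarks**
>
> Set $X_0=\mathcal V$. While $|X_i|>1$, construct $X_{i+1}$ as follows.
> 1. If $|X_i|\le 8h$, let $X_{i+1}$ be any single node.
> 2. Otherwise start from $Y=\emptyset$. While $U=\{s:\operatorname{load}_{X_i,Y}(s)>8h\}$ is nonempty, add to $Y$ a batch of $\lfloor |X_i|/2h\rfloor$ independent uniform samples from $U$. Redraw the batch until it at least halves $|U|$. Finally set $X_{i+1}=Y$.

Start a walk at $Y_0=v$. Having reached $Y_i$, continue until the walk is in $X_{i+1}$, possibly at once, and call its position $Y_{i+1}$. The dictionary, and the coefficients of a function $f$, are
$$\Phi_{i,a}(v)=\mathbb P_v(Y_i=a),\qquad \alpha_{i,a}(f)=f(a)-\mathbb E_af(Z_{T_{X_{i+1}}}),\qquad 0\le i<r,\ a\in X_i .$$

**Balanced-HFS.** Alg. 2 repeatedly multiplies the weights by small random factors until most of them are negligible. The factors are correlated so that they preserve degrees and nearly cancel when tested against the dictionary.

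Gaussian steps in a constrained subspace come from discrepancy theory (Lovett and Meka, 2015; Reis and Rothvoss, 2020). Degree preservation was used by Chu et al. (2018). Its combination with clusters of small resistance, including the spectral estimate in Step 4 below, is due to Jambulapati et al. (2025). The new elements are the dictionary, the constraint derived from it, and the pointwise analysis.

Let $B=4n^3t_{\rm hit}$, and call an edge *live* if $w_e\ge w_0:=1/(16Bn^3)$. The step size is $\rho=c_1\Lambda^{-3/2}$. We first choose the absolute constant $c_1$ small, and then the absolute constant $C_0$ large.

> **Algorithm 2: Balanced-HFS**
>
> **Input:** $\mathcal G$ and a budget $1\le k\le n$.
> 1. Scale the outgoing weights of each node so that $w_{(a,b)}=\pi(a)P(a,b)$.
> 2. While more than $C_0\,nk\Lambda^{10}$ edges are live:
>    - compute $\Phi$ for the current weights with Alg. 1;
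>    - form the clusters and the subspace $\mathcal W$ defined in Step 4 of Section 3;
>    - draw a standard Gaussian $\sigma\in\mathcal W$, and set $w_e\leftarrow w_e(1+\rho\sigma_e)$ on clustered edges.
> 3. Delete the edges that are not live and undo the scaling. Call the result $\mathcal H$.
>
> **Output:** $\mathcal H$. When a task arrives, solve (1) on $\mathcal H$.

## 3 Theoretical Analysis

**Theorem 1.** *With probability at least $1-n^{-10}$, Alg. 2 returns in time $\operatorname{poly}(n,\Lambda)$ a strongly connected reweighted subgraph $\mathcal H$ with $O(nk\Lambda^{10})$ edges, undirected if $\mathcal G$ is, such that simultaneously for all tasks*
$$\|\widetilde f-\widehat f\|_\infty\le \frac lk. \tag{2}$$
*Moreover, for each task fixed independently of the algorithm's randomness, with probability at least $1-2n^{-10}$,*
$$\|\widetilde f-\widehat f\|_\infty\le \min\Big\{\frac{\sqrt l}{k},\frac1{\sqrt k}\Big\}. \tag{3}$$

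The algorithm does not know $l$ or the regularization, so one sparsifier serves all of their values. Bound (3) covers the usual transductive model, in which $\mathcal S$ is random. Bound (2) also covers active learning, in which $\mathcal S$ is chosen after looking at $\mathcal H$. In both cases the root mean squared error on any test set changes by at most the same amount.

The case $l=2$ is already a general statement about Markov chains. Every irreducible chain can be reweighted to use $\widetilde O(n/\varepsilon)$ of its transitions, while preserving $\mathbb P_v(T_s<T_t)$ within $\pm\varepsilon$ for all triples $v,s,t$.

*Proof.*

**Step 1 (harmonic functions have few large coefficients).** We show that $r\le h$, that
$$f(v)=f(o)+\langle\alpha(f),\Phi(v)\rangle,\qquad \|\Phi(v)\|_1\le h,\qquad\|\Phi(v)\|_2^2\le h, \tag{4}$$
and that, if $f$ is harmonic outside a set $\mathcal S$ of $l$ nodes,
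$$\|\alpha(f)\|_1\le 8h^2l\operatorname{osc}f,\qquad \|\alpha(f)\|_2^2\le 8h^2l\,(\operatorname{osc}f)^2. \tag{5}$$

Consider a batch of $K=\lfloor|X_i|/2h\rfloor$ samples in Alg. 1, and draw one more uniform sample $s\in U$. A given trajectory hits at most one of the $K+1$ samples strictly before all the others. By symmetry, the expected load of $s$ after adding the batch is at most $|X_i|/(K+1)\le2h$. The expected fraction of $U$ whose load still exceeds $8h$ is then at most $1/4$. Since loads never increase, the batch is accepted with probability at least $1/2$.

After at most $h$ accepted batches, $U$ is empty. Hence, in both cases of Alg. 1,
$$|X_{i+1}|\le|X_i|/2,\qquad \operatorname{load}_{X_i,X_{i+1}}(s)\le8h\quad\text{for all }s.$$
This gives $r\le h$ and a dictionary of size at most $2n$. The loads and $\Phi$ are computed by solving linear systems.

The identity in (4) is the telescoping sum of $\mathbb E_v[f(Y_i)-f(Y_{i+1})]$. The norm bounds hold because each level of $\Phi(v)$ is a probability vector. For (5), optional stopping at time $\min\{T_{\mathcal S},T_{X_{i+1}}\}$ gives
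$$|\alpha_{i,a}(f)|\le \mathbb P_a(T_{\mathcal S}<T_{X_{i+1}})\operatorname{osc}f .$$
Thus every coefficient has magnitude at most $\operatorname{osc}f$. A union bound over $\mathcal S$ shows that the magnitudes on one level sum to at most $8hl\operatorname{osc}f$. Both parts of (5) follow.

**Step 2 (Green's functions).** The scaling in Alg. 2 leaves (1) unchanged if the rows of $D$ are scaled in the same way. After it, the weights sum to one and are *Eulerian*: incoming and outgoing weights agree at each node. We take $D$ finite until the end of the proof. Define
$$\mathcal E(z)=\sum_{e=(a,b)}w_e(z(a)-z(b))^2=2z^{\mathsf T}Lz,\qquad R(a,b)=\max_{\mathcal E(z)=1}(z(a)-z(b))^2 .$$
In Steps 2–4 we assume that the current weights are Eulerian, sum to one, and satisfy $R\le B$. Step 5 verifies this.

Since $\mathbf 1^{\mathsf T}L=0$ and $L$ has rank $n-1$, the equation $L\psi=\chi_a-\chi_b$ has a solution. It is harmonic outside $\{a,b\}$, so it attains its extremes there. Also $\psi(a)-\psi(b)=\psi^{\mathsf T}L\psi=\mathcal E(\psi)/2$. By the definition of $R$,
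$$\operatorname{osc}\psi\le2R(a,b). \tag{6}$$

Fix a task with solution $f$ for the current weights, and fix a node $v$. Put $M=L+D$, $g=M^{-\mathsf T}\chi_v\ge0$ and $\mu=Dg$. For every $z$,
$$g^{\mathsf T}Lz=z(v)-\mu^{\mathsf T}z. \tag{7}$$
Taking $z=\mathbf 1$ shows that $\mu$ is a probability vector. Taking $z=\psi$ then gives
$$|g(a)-g(b)|\le2R(a,b). \tag{8}$$

We measure energy as seen from $v$ by
$$\Gamma(z)=\sum_{e=(a,b)}w_e\,g(a)\,(z(a)-z(b))^2 .$$
Expanding the square gives $\Gamma(z)=2(gz)^{\mathsf T}Lz-g^{\mathsf T}L(z^2)$. With (7) this becomes
$$\Gamma(z)=2(gz)^{\mathsf T}Mz-z(v)^2-\mu^{\mathsf T}z^2. \tag{9}$$
In particular, $Mf=Dy$ implies
$$\Gamma(f)\le\mu^{\mathsf T}(2fy-f^2)\le\mu^{\mathsf T}y^2\le1. \tag{10}$$

Finally, if $\zeta:[0,\infty)\to[0,\theta]$ is nondecreasing and 1-Lipschitz, then
$$\mathcal E(\zeta(g))\le2\theta. \tag{11}$$
Indeed, a primitive $F$ of $\zeta$ satisfies $\zeta(t)(t-s)\ge F(t)-F(s)+\frac12(\zeta(t)-\zeta(s))^2$. Take $t=g(b)$ and $s=g(a)$, and sum over the edges $(a,b)$ with their weights. The terms in $F$ cancel because the weights are Eulerian. The left side equals $g^{\mathsf T}L\zeta(g)$, which is at most $\theta$ by (7).

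**Step 3 (linearization).** Change the weights by a matrix $\Delta$ that is supported on the edges and has zero row and column sums. Suppose that
$$|\Delta(a,b)|\le\eta\,w_{(a,b)},\qquad |x^{\mathsf T}\Delta z|\le\delta\sqrt{\mathcal E(x)\mathcal E(z)}\quad\text{for all }x,z .$$
Let $J=\lceil\log_2(1+2B)\rceil=O(\Lambda)$ and $A=7J\delta$, and assume $A\le\frac1{20}$ and $9J\eta\le\frac1{20}$. We claim that the new solution $f'$ satisfies
$$\|f'-f\|_\infty\le2\max_v|g^{\mathsf T}\Delta f|+20A^2, \tag{12}$$
where $g$ depends on $v$ as in Step 2. The point is that the spectral error $\delta$ enters *squared*.

Write $N(z)=\|z\|_\infty+\Gamma(z)^{1/2}$. We first prove that, for all $x,z$,
$$|(gx)^{\mathsf T}\Delta z|\le A\,N(x)N(z)+\tfrac1{20}\|x\|_\infty\|z\|_\infty. \tag{13}$$
Let $\theta_0=\max\{1,\min g\}$ and $\theta_j=2^j\theta_0$. By (8), $\max g\le\theta_J$, so
$$g=\min\{g,\theta_0\}+\sum_{j=0}^{J-1}g_j,\qquad g_j=\min\{(g-\theta_j)_+,\theta_j\}.$$
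If $\theta_0=1$, the first term contributes at most $\eta\|x\|_\infty\|z\|_\infty$ to (13), because the weights sum to one. Otherwise it is the constant $\min g$, and it contributes at most $\delta\sqrt{\Gamma(x)\Gamma(z)}$.

Now fix $j$, write $\theta=\theta_j$, and introduce the cutoff $\omega=\min\{1,2g/\theta\}$. We have $g_j^2\le\theta g$ and $\omega^2\le2g/\theta$. By (11), $\mathcal E(g_j)\le2\theta$ and $\mathcal E(\omega)\le4/\theta$. For any vector $\xi$, the product rule gives
$$\mathcal E(\xi x)\le2\sum_{e=(a,b)}w_e\,\xi(a)^2(x(a)-x(b))^2+2\|x\|_\infty^2\,\mathcal E(\xi).$$
Therefore $\mathcal E(g_jx)\le4\theta N(x)^2$ and $\mathcal E(\omega z)\le8N(z)^2/\theta$, and so
$$|(g_jx)^{\mathsf T}\Delta(\omega z)|\le6\delta\,N(x)N(z).$$

The remaining term $(g_jx)^{\mathsf T}\Delta((1-\omega)z)$ involves only edges $(a,b)$ with $g(a)>\theta$ and $g(b)<\theta/2$. Applying (11) to $\min\{g,\theta\}$ shows that these edges have total weight at most $8/\theta$. Since $g_j\le\theta$, this term has magnitude at most $8\eta\|x\|_\infty\|z\|_\infty$. Summing over $j$ proves (13).

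Let $u=f'-f$. Degrees are unchanged, so $(M-\Delta)f'=Dy$ and $Mu=\Delta f'$. Choose $v$ with $|u(v)|=\|u\|_\infty=:d\le1$, and put $s=\Gamma(u)^{1/2}$. By (10), $N(f')\le2+s$. By (9) and (13),
$$s^2\le2(gu)^{\mathsf T}\Delta f'\le2A(d+s)(2+s)+0.1d\le0.3d+6As+0.1s^2 .$$
Since $6As\le0.4s^2+22.5A^2$, we obtain $s^2\le d+45A^2$.

Next, $u(v)=g^{\mathsf T}\Delta f+g^{\mathsf T}\Delta u$. Apply (13) with $x=\mathbf 1$ and $z=u$, and use $As\le s^2/4+A^2$:
$$d\le|g^{\mathsf T}\Delta f|+0.1d+As\le|g^{\mathsf T}\Delta f|+0.35d+12.25A^2 .$$
This proves (12).

**Step 4 (one update).** We use the following result of Alev et al. (2018). *The nodes of an undirected multigraph with $n$ nodes and $m$ unit edges can be partitioned in polynomial time so that at least half of the edges lie inside parts, and each part induces a subgraph of effective-resistance diameter $O(n/m)$.*

Let $m>C_0nk\Lambda^{10}$ be the number of live edges. Their weights fall into $J'=O(\Lambda)$ dyadic classes. Ignore the classes with fewer than $m/2J'$ edges, and apply the result to each other class, forgetting weights and directions. A *cluster* consists of the edges of one class inside one part.

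The number $m'$ of clustered edges is at least $m/4$. Whenever an edge $e$ and two nodes $a,c$ belong to the same cluster, $w_eR(a,c)=O(n\Lambda/m)$. Hence
$$w_eR(a,c)\le\tau:=\frac{c_0}{k\Lambda^9}, \tag{14}$$
where $c_0$ can be made arbitrarily small by increasing $C_0$.

For a clustered edge $e=(a,b)$, let $\psi_e$ solve $L\psi_e=w_e(\chi_a-\chi_b)$. For $\sigma\in\mathbb R^{m'}$ define the matrices
$$\Delta_\sigma=\sum_{e=(a,b)}\sigma_ew_e\,\chi_a\chi_b^{\mathsf T},\qquad Q_\sigma=\sum_{e=(a,b)}\sigma_e\,\alpha(\psi_e)\,\Phi(b)^{\mathsf T}.$$
The subspace $\mathcal W$ is defined by three groups of constraints.

1. In each cluster and at each node, $\sum\sigma_ew_e$ vanishes over the outgoing edges and over the incoming edges.
2. We have $\sum_e\sigma_e=0$. If $\mathcal G$ is undirected, we also require $\sigma_{(a,b)}=\sigma_{(b,a)}$.
3. The vector $\sigma$ is orthogonal to the right singular vectors of the linear map $\sigma\mapsto Q_\sigma$ whose squared singular values exceed $512\tau^2h^3$. Here matrices carry the Frobenius norm.

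The function $\psi_e$ is harmonic outside two nodes, and $\operatorname{osc}\psi_e\le2\tau$ by (6) and (14). By (4) and (5), each column of the map $\sigma\mapsto Q_\sigma$ has squared norm at most $64\tau^2h^3$. The third group therefore has at most $m'/8$ constraints. The first two have at most $2nJ'+1+m'/2$. It follows that $\dim\mathcal W\ge m'/4\ge m/16$.

Let $\sigma$ be a standard Gaussian in $\mathcal W$, so that its covariance is at most the identity. We need three estimates.

*Few labels.* Put $p=\Phi(v)-\sum_s\mu(s)\Phi(s)$, so that $\|p\|_1\le2h$ and $\|p\|_2\le2\sqrt h$. By (7) and (4),
$$w_e(g(a)-g(b))=\psi_e(v)-\mu^{\mathsf T}\psi_e=\langle p,\alpha(\psi_e)\rangle .$$
Since $\Delta_\sigma$ has zero row and column sums,
$$g^{\mathsf T}\Delta_\sigma f=\sum_{e=(a,b)}\sigma_ew_e\,(g(a)-g(b))\,(f(b)-f(o))=p^{\mathsf T}Q_\sigma\,\alpha(f). \tag{15}$$
The task and the node $v$ enter only through $p$ and $\alpha(f)$. By the third group of constraints, $x^{\mathsf T}Q_\sigma z$ has standard deviation at most $23\tau h^{3/2}\|x\|_2\|z\|_2$ for any fixed $x,z$. Thus each entry of $Q_\sigma$ has standard deviation $O(\tau h^{3/2})$. By (5), the quantity (15) has standard deviation $O(\tau h^3\sqrt l)$.

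*Many labels.* Choose any node in each cluster, and let $c_e$ be the node chosen in the cluster of $e$. The first group of constraints gives
$$\Delta_\sigma=\sum_{e=(a,b)}\sigma_ew_e\,(\chi_a-\chi_{c_e})(\chi_b-\chi_a)^{\mathsf T}. \tag{16}$$
Let $c_e$ minimize $g$ on the cluster. Then $0\le g(a)-g(c_e)\le\min\{g(a),2\tau/w_e\}$, by (8) and (14). Hence
$$\operatorname{Var}(g^{\mathsf T}\Delta_\sigma f)\le\sum_{e=(a,b)}w_e^2(g(a)-g(c_e))^2(f(a)-f(b))^2\le2\tau\,\Gamma(f)\le2\tau .$$

*Spectral error.* Let $K=L+L^{\mathsf T}$ be the matrix of the form $\mathcal E$, and let $\Xi=K^{+/2}\Delta_\sigma K^{+/2}$. By (16) and (14), for every $z$,
$$\mathbb E\|K^{+/2}\Delta_\sigma z\|_2^2\le\sum_{e=(a,b)}w_e^2R(a,c_e)(z(a)-z(b))^2\le\tau\,\mathcal E(z).$$
So $\|\mathbb E\,\Xi^{\mathsf T}\Xi\|\le\tau$. Reversing the edges gives $\|\mathbb E\,\Xi\,\Xi^{\mathsf T}\|\le\tau$. An $n\times n$ Gaussian matrix series with these two bounds satisfies $\mathbb P(\|\Xi\|\ge t)\le2ne^{-t^2/2\tau}$ (Tropp, 2012). Since $\Delta_\sigma$ annihilates constants on both sides, $|x^{\mathsf T}\Delta_\sigma z|\le\|\Xi\|\sqrt{\mathcal E(x)\mathcal E(z)}$.

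Fix a large constant $C$. Conditionally on the past, with probability at least $1-e^{-C\Lambda}$,
$$\|\sigma\|_\infty=O(\sqrt\Lambda),\quad \|\sigma\|_2^2\ge\frac m{32},\quad\|\Xi\|=O(\sqrt{\tau\Lambda}),\quad\max_{i,j}|Q_\sigma(i,j)|=O(\tau\Lambda^2). \tag{17}$$
On this event Step 3 applies to $\Delta=\rho\Delta_\sigma$, with $\eta=O(c_1/\Lambda)$, $\delta=O(\sqrt\tau/\Lambda)$ and $A^2=O(\tau)$. Bounding (15) by $\|p\|_1\|\alpha(f)\|_1\max_{i,j}|Q_\sigma(i,j)|$, we obtain for *all* tasks
$$\|f'-f\|_\infty=O(\tau\Lambda^{7/2}\,l). \tag{18}$$
For a *fixed* task we use the two variance bounds and a union bound over $v$. Outside a further event of probability $e^{-C\Lambda}$,
$$\|f'-f\|_\infty=O\big(\min\{\tau\Lambda^2\sqrt l,\ \sqrt\tau/\Lambda\}+\tau\big). \tag{19}$$

**Step 5 (summing the errors).** We first count the updates. Consider
$$\Psi=\sum_{e\text{ live}}\ln(2w_e/w_0),\qquad m\ln2\le\Psi\le O(m\Lambda).$$
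We have $\ln(1+t)\le t-t^2/4$ for $|t|\le1/2$, and $\sum_e\sigma_e=0$. So on the event (17) an update lowers the sum by at least $\rho^2m/128$. An edge that stops being live is never changed again, and dropping its nonnegative term lowers $\Psi$ further. Each update thus multiplies $\Psi$ by at most $1-\Omega(\rho^2/\Lambda)$, and the loop ends after $O(\Lambda^2/\rho^2)=O(\Lambda^5)$ updates.

Next we verify the assumptions of Step 2. Updates preserve all degrees, so the weights stay Eulerian and sum to one. For the initial weights, a commute between two nodes traverses an edge $e$ on average $w_e$ times the commute time. Hence every cut has outgoing weight at least $1/(2t_{\rm hit})$. The edges of weight at least $1/(2n^2t_{\rm hit})$ therefore connect the graph, and initially $R\le B/2$.

An update changes $\mathcal E(z)$ by $-2z^{\mathsf T}\Delta z$, that is, by a factor within $1\pm2\delta$. The values of $\delta$ sum to $O(\Lambda^4\sqrt\tau)$, which is small by (14). So $R\le B$ throughout, by induction.

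Summing (18) and (19) over the updates gives total errors
$$O(\tau\Lambda^{17/2}l)\qquad\text{and}\qquad O\big(\min\{\tau\Lambda^7\sqrt l,\ \Lambda^4\sqrt\tau\}+\tau\Lambda^5\big).$$
For small $c_0$, these are at most half of the right sides of (2) and (3). The failure probabilities sum to $O(\Lambda^5e^{-C\Lambda})\le n^{-10}$.

It remains to delete the edges that are not live. Let $L_0$ be their Laplacian and $\kappa\le1/(16Bn)$ their total weight. Since $R\le B$, every cut has outgoing weight at least $1/(2B)>\kappa$, so $\mathcal H$ is strongly connected. With $L,f,g$ taken just before the deletion,
$$\widetilde f(v)-f(v)=g^{\mathsf T}L_0\widetilde f,\qquad L\widetilde f=D(y-\widetilde f)+L_0\widetilde f .$$

For any $z$, splitting $Lz$ into multiples of vectors $\chi_a-\chi_b$ and using (6) gives $\operatorname{osc}z\le B\|Lz\|_1$. Hence $\operatorname{osc}\widetilde f\le B(\operatorname{tr}D+\kappa\operatorname{osc}\widetilde f)$, and so $\operatorname{osc}\widetilde f\le\min\{1,2B\operatorname{tr}D\}$. Since $\mu$ is a probability vector, (8) gives $\max g\le1/\operatorname{tr}D+2B$. Therefore
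$$|\widetilde f(v)-f(v)|\le\kappa\cdot\max g\cdot\operatorname{osc}\widetilde f\le4B\kappa\le\frac1{4k}.$$

This proves (2) and (3) for finite $D$. Hard labels follow by letting $D=tI_{\mathcal S}$ with $t\to\infty$, using Fatou's lemma for the probability in (3). If $\mathcal G$ is undirected, the scaling is uniform and every step preserves symmetry. ∎

## 4 Lower Bounds

By the matrix-forest theorem, $\widetilde f(v)$ is a ratio of polynomials in the weights, of degree at most $n$ and with nonnegative coefficients. It is therefore enough to keep $O(\log n)$ significant bits of each weight. For undirected graphs with polynomially bounded weights, $\mathcal H$ then occupies $\widetilde O(nk)$ bits.

We now show that no representation does better. A *summary* is any string of $nk$ bits computed from the graph. An arbitrary decoder produces $\widetilde f$ from the summary and the task, and the two may share unlimited randomness.

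**Theorem 2.** *There is a constant $c>0$ such that the following holds for all large $n$ and all integers $1\le k\le n/32$ and $2\le l\le n/4$. Consider hard labels and connected undirected graphs with integer weights at most $n^8$.*

*(a) For every summary scheme there are a graph and a labeling such that, for a uniformly random labeled set of size $l$,*
$$\mathbb E\,\tfrac1n\|\widetilde f-\widehat f\|_2^2\ge c\min\{l/k^2,\ 1/k\}.$$

*(b) No summary scheme achieves on every graph, with probability at least $1/2$, the bound $\|\widetilde f-\widehat f\|_\infty\le c\min\{l/k,1\}$ for all tasks with $l$ labels.*

*(c) For every one-pass algorithm with $nk$ bits of memory there is a stream of edge insertions on which $\mathbb E\,\frac1n\|\widetilde f-\widehat f\|_2^2\ge c/k$, even with two labels known in advance.*

Part (a) matches (3), although it asks only for average accuracy under random labeled sets. Part (b) matches (2). Part (c) applies in particular to the one-pass method of Calandriello et al. With a constant number of labels, building the summary in one pass costs an extra factor of order $1/\varepsilon$ in size, up to logarithms.

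*Proof.*

**Step 1 (the graphs).** Let $q=8k$. Divide the nodes into three kinds:

- a set $U$ of $\lceil n/4\rceil$ nodes, labeled 0;
- $q$ *groups* of $s=\lfloor n/(4\max\{q,l\})\rfloor$ nodes each, labeled 1;
- a *center* with the remaining nodes, at least $n/4$ of them, labeled 0.

Each group, and the center, is a star with edges of weight $n^8$. The hub of each group is joined to the hub of the center with weight $n^4$. Draw independent uniform bits $z_{v,j}$ for $v\in U$ and $j\le q$. For each $j$, node $v$ gets one unit of weight to the hub of group $j$ if $z_{v,j}=1$, and to the hub of the center otherwise.

Let $I$ be the set of groups that meet $\mathcal S$. Suppose that the center meets $\mathcal S$ and that $v\in U\setminus\mathcal S$. Except with probability $O(n^{-3})$, a walk from the hub of a group in $I$ is absorbed in that group, and a walk from any other hub is absorbed in the center. Hence
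$$\widehat f(v)=\frac1q\sum_{j\in I}z_{v,j}+O(n^{-3}). \tag{20}$$
The error term is negligible in all that follows.

**Step 2 (random labeled sets).** Fix the shared randomness. The summary has at most $|U|q/2$ bits, so the average conditional entropy of a bit $z_{v,j}$ given the summary is at least $1/2$. Let $\Sigma_v$ be the conditional covariance matrix of $(z_{v,j})_j$. The binary entropy satisfies $H(t)\le2\sqrt{t(1-t)}$, so Jensen's inequality gives
$$\sum_{v\in U}\mathbb E\operatorname{tr}\Sigma_v\ge|U|q/16. \tag{21}$$

Let $F_v$ be the event that the center meets $\mathcal S$ and $v\notin\mathcal S$. The set $\mathcal S$ is independent of $z$, so any estimate of the main term of (20) has conditional mean squared error at least $\mathbf 1_I^{\mathsf T}\Sigma_v\mathbf 1_I/q^2$. By symmetry among the groups,
$$\mathbb E\big[\mathbf 1_{F_v}\mathbf 1_I\mathbf 1_I^{\mathsf T}\big]\succeq\beta\cdot\mathrm{Id},\qquad\beta=\mathbb P(F_v,\ 1\in I,\ 2\notin I).$$

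The set $\mathcal S$ avoids $v$ and group 2 with probability at least $1-l(s+1)/n\ge1/2$. Given this, its first element is in the center with probability at least $1/4$. The other $l-1$ elements then meet group 1 with probability at least $(l-1)s/2n$. Thus $\beta=\Omega(\min\{l/q,1\})$. By (21), the mean squared error is $\Omega(\beta/q)$ on average over $z$, which proves (a).

**Step 3 (all labeled sets).** By placing the spare labels in the center, we can realize any $I$ with $|I|\le l-1$. Suppose that one summary achieves the bound in (b) for two matrices $z$ and $z'$ whose rows $v$ differ in $d$ places. Choose $I$ among the places where the difference has its more common sign. Then (20) gives
$$\min\{l-1,\ d/2\}/q\le2c\min\{l/k,1\}+O(n^{-3}).$$

For small $c$ this forces $d\le q/20$ in every row. So one summary serves at most $2^{H(1/20)|U|q}\le2^{0.3|U|q}$ matrices. For each value of the shared randomness, all summaries together serve at most $2^{0.8|U|q}$ matrices. This is fewer than half of them, which proves (b).

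**Step 4 (one pass).** Label only the hub of the center, with 0, and one leaf of the center, with 1. Stream the edges at $U$ first, so that the memory state becomes a summary of $z$.

Then draw a uniform subset $I$ of the groups and stream the remaining edges, with one change. The edge of weight $n^4$ from group $j$ goes to the labeled leaf if $j\in I$. Equation (20) still holds, and now $\mathbb E[\mathbf 1_I\mathbf 1_I^{\mathsf T}]\succeq\frac14\mathrm{Id}$. By (21), the mean squared error is $\Omega(1/q)$. ∎

## 5 Conclusions and Future Work

With $\widetilde O(k)$ edges per node, label propagation from $l$ labels can be reproduced at every node with error $\min\{\sqrt l/k,1/\sqrt k\}$, and with error $l/k$ uniformly over labeled sets. Both rates are optimal up to logarithmic factors, and both extend to directed graphs.

Our construction takes polynomial time and reads the whole graph, and we have not optimized the power of $\Lambda$. Theorem 2 rules out a one-pass version for arbitrary edge orders. It leaves open whether two passes, or one pass in random order, are enough, and whether the running time can be made nearly linear. It is also open whether $\log t_{\rm hit}$ can be removed from the size. This matters for directed graphs, whose hitting times can be exponential in $n$.
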